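# GAP LABELLING FOR LIPSCHITZ EQUIVARIANT FUNCTIONS OF GAUSSIAN SAMPLE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel methods for sparse PCA transform the sample covariance matrix $\hat{\mathbf C}$ and read a gap in the resulting spectrum as a sign of structure. We determine where noise alone can open such a gap. Consider $n$ standard Gaussian vectors of dimension $p\asymp n$, and any map $\Phi$ that has a bounded Lipschitz constant in Frobenius norm and commutes with signed permutations of the coordinates. This covers odd Lipschitz kernels, Lipschitz eigenvalue shrinkage, symmetric convex penalizations and their compositions. We prove that, with high probability, the number of eigenvalues of $\Phi(\hat{\mathbf C})$ above any gap of fixed width is **exactly** $ap+bn$, for bounded integers $a,b$. If $n\ge p$, there is no such gap. If $p/n$ tends to an irrational $c>1$, every pair $(a,b)$ with $0<a+b/c<1$ occurs for some $\Phi$. The restriction on gaps follows from a general theorem on Lipschitz equivariant functions of Gaussian matrices, which needs no knowledge of the limiting spectrum.

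## 1 INTRODUCTION

In principal component analysis (PCA), the number of components to keep is commonly chosen by looking for a gap between consecutive eigenvalues. In high dimension this rule needs care, because noise spreads the spectrum and can itself create gaps. Let $Y\in\mathbb R^{p\times n}$ hold $n$ centered samples with covariance $\Sigma_p$, and let $\hat{\mathbf C}=YY^\intercal/n$. For this matrix the matter is settled by the *exact separation* theorem of (Bai & Silverstein, 1998; 1999), which gives the number of eigenvalues on each side of a gap with no error term.

Sparse PCA works with nonlinear transforms of $\hat{\mathbf C}$. Covariance thresholding (Krauthgamer et al., 2015; Deshpande & Montanari, 2016) shrinks each entry. (Seddik et al., 2019) placed this method in a family of kernel matrices $f(\hat{\mathbf C})$. Using concentration of measure, they showed that a fixed smooth $f$ with $f'(0)=f''(0)=0$ removes the noise in operator norm when $\Sigma_p$ is sparse enough. They left open the regime in which the residual noise is as large as the signal. In that regime, and all the more when several nonlinear steps are composed, one needs to know which gaps the noise can produce.

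We answer this question for Gaussian data with $p\asymp n$, and for all transforms $\Phi$ that are Lipschitz and commute with signed permutations. When $\Sigma_p=I_p$, a gap between the $j$-th and $(j+1)$-th eigenvalues of $\Phi(\hat{\mathbf C})$ forces

$$j=ap+bn,\qquad a,b\in\mathbb Z\ \text{bounded}.\tag{1}$$

Thus no choice of kernel, penalty or tuning within this class can open a gap outside a finite list of indices. The familiar case is $j=n$, the rank of $\hat{\mathbf C}$ when $p>n$. For irrational limiting ratios $p/n>1$, we show that all other labels, such as $2n$ or $3n-p$, occur too whenever they lie in the range. For $n\ge p$, none does. We borrow the term *gap labelling* from the theory of Schrödinger operators (Bellissard, 1992).

Section 2 reviews earlier work, and Section 3 gathers tools and definitions. Section 4 states the main theorem and its consequences for sparse PCA. Section 5 shows that the labels are attained, and Section 6 concludes. Complete proofs are in Appendix A.

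*Notation:* We write $[n]=\{1,\dots,n\}$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The eigenvalues of a Hermitian matrix $M$ are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, and $\Delta_j(M)=\lambda_j(M)-\lambda_{j+1}(M)$. The spectrum of an operator $f$ is $\operatorname{sp}f$.

## 2 RELATED WORK

Two lines of work lead to our question. The first concerns a single entry-wise kernel. (Cheng & Singer, 2013) found its limiting spectrum at the scale of the noise. (Fan & Montanari, 2019) identified this law as a free convolution and proved convergence of the norm for odd kernels. They also noted that its support is one interval when $p\le n$ and at most two otherwise. (Feldman et al., 2024) obtained the phase transition for a sparse spike. These analyses rest on an explicit equation for the limit, which a general $\Phi$ does not have.

The second concerns exact eigenvalue counts. Besides (Bai & Silverstein, 1999), who allow general $\Sigma_p$ but no transform, the closest result is (Haagerup et al., 2006, Theorem 8.2). For a polynomial with matrix coefficients in $N\times N$ GUE matrices, each component of the spectrum holds a multiple of $N$ eigenvalues. That result builds on (Haagerup & Thorbjørnsen, 2005) and mirrors the K-theory computation of (Pimsner & Voiculescu, 1982); see (Hartglass & Penneys, 2017) for the K-theory that corresponds to several dimensions. Exact counts are also known for correlated Wigner-type matrices (Alt et al., 2020). For certain convex matrix models, connectedness of the spectrum and strong convergence are studied in (Guionnet & Shlyakhtenko, 2009; Jekel et al., 2026). These results do not treat arbitrary Lipschitz maps, or compositions of entry-wise and spectral operations.

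Our proof uses several existing ideas. The Hermite basis below consists of *graph matrices* (Ahn et al., 2016), whose connection with free independence is exploited by (Potechin & Xu, 2026). The Fock space of paths is that of (Guionnet et al., 2010), and the norm bound on it is the Haagerup-type inequality found in (Biane, 1997; Bożejko, 1999). Tracking a count along a deformation is the method of (Bai & Silverstein, 1999). Lemma 2 uses color-coding (Alon et al., 1995), and Lemma 3 uses a barrier in the spirit of (Batson et al., 2012).

## 3 PRELIMINARIES

### 3.1 CONCENTRATION AND TRANSPORT RESULTS

We use three standard facts.

**Proposition 1** (Gaussian Concentration (Ledoux, 2001)). *If $Z$ is a standard Gaussian vector and $g$ is real and $\lambda$-Lipschitz, then $\mathbb P\{g(Z)\ge\mathbb Eg(Z)+t\}\le e^{-t^2/2\lambda^2}$ for $t>0$.*

**Proposition 2** (Lipschitz Matrix Operations). *For Hermitian $M,M'$ and a $\lambda$-Lipschitz function $g$ applied to the eigenvalues,*
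$$\sum_j(\lambda_j(M)-\lambda_j(M'))^2\le\|M-M'\|_F^2,\qquad\|g(M)-g(M')\|_F\le\lambda\|M-M'\|_F .$$
*Truncating the singular values of a matrix at $R$, which we call clipping at $R$, is 1-Lipschitz in Frobenius norm.*

**Proposition 3** (Contraction Theorem (Caffarelli, 2000)). *Let $\gamma$ be a standard Gaussian measure, and let $e^{-\psi}d\gamma$ be a probability measure, with $\psi$ convex and possibly infinite. The optimal quadratic-cost transport map from $\gamma$ to $e^{-\psi}d\gamma$, which is unique, is 1-Lipschitz.*

### 3.2 ADMISSIBLE MAPS

Let $V=V_1\sqcup\dots\sqcup V_r$, with $n_t=|V_t|$ and $N=|V|$. The elements of $V_t$ have *type* $t$; for instance, $V_1$ may index features and $V_2$ samples. Let $\mathcal G$ be the group of signed permutation matrices that preserve each $V_t$. It acts on tuples $X=(X^1,\dots,X^d)$ of real $V\times V$ matrices by $S\cdot X=(SX^iS^\intercal)_{i\le d}$.

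**Definition 1** (Admissible Map). *A map $F$ from such tuples to complex $kN\times kN$ matrices is equivariant if*
$$F(S\cdot X)=(I_k\otimes S)F(X)(I_k\otimes S)^\intercal\qquad\text{for all }S\in\mathcal G.$$
*It is $L$-admissible if, in addition, $\|F(X)-F(X')\|_F\le LN^{-1/2}\|X-X'\|_F$ for all $X,X'$.*

**Definition 2** (Covariance Transform). *An $L$-transform is a map $\Phi$ from positive semi-definite to symmetric $p\times p$ matrices that is $L$-Lipschitz in Frobenius norm and satisfies $\Phi(SCS^\intercal)=S\Phi(C)S^\intercal$ for every signed permutation matrix $S$.*

**Remark 1.** *The following are transforms, as are their sums and compositions.*

- *Any odd Lipschitz function applied entry-wise. For soft-thresholding, $L=1$. For the kernel $t(1-e^{-at^2})$ of (Seddik et al., 2019), $L\le3/2$ for every $a>0$, including $a\asymp n$.*
- *Any Lipschitz function applied to the eigenvalues.*
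- *The map $C\mapsto\arg\min_M\frac12\|M-C\|_F^2+\psi(M)$, for any proper closed convex $\psi$ invariant under signed permutations. Here $L=1$. An example is the estimator of (Xue et al., 2012).*

## 4 MAIN RESULTS

We first state the general theorem and then specialize it to covariance matrices.

### 4.1 GENERAL SETTING AND MAIN RESULT

**Assumptions:** The entries of $X^1,\dots,X^d$ are i.i.d. $\mathcal N(0,1)$, and $\min_tn_t\ge\kappa_0N$ for some $\kappa_0>0$.

**Theorem 1** (Gap Labelling). *For every $\varepsilon>0$ there is $A=A(\varepsilon,r,d,k,\kappa_0)$ with the following property. Let $N\ge A$, and let $F$ be Hermitian and $L$-admissible. With probability at least $1-kNe^{-\varepsilon^2N/16}$, every $j$ with $\Delta_j(F(X))>\varepsilon L$ has the form*
$$j=a_1n_1+\dots+a_rn_r,\qquad a_t\in\mathbb Z,\quad|a_t|\le A.\tag{2}$$

The map $F$ is given in a single dimension, and no limiting spectrum is assumed. For $r=k=1$, no index $1\le j<N$ satisfies (2). Hence a Lipschitz equivariant function of square Gaussian matrices has neither gaps nor outliers. The constant $A$ comes from a compactness argument and is not explicit.

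*Sketch of Proof of Theorem 1.* The spectral projection above a gap agrees, with high probability, with an admissible map. We expand this map in Hermite polynomials indexed by graphs. The Lipschitz condition removes all graphs except chains of 2-connected pieces, and these pieces behave like free semicircular variables.

The pieces need not be Lipschitz. The key step, Lemma 5, shows that the combinations of them that actually occur are norm limits of admissible maps. We can therefore rotate them into independent Gaussian matrices without closing the gap.

The resulting model makes sense in all dimensions, and a second rotation shows that its eigenvalue count is additive in $(n_1,\dots,n_r)$. An additive integer-valued function is linear with integer coefficients, which gives (2). The full proof occupies Sections A.1 to A.5. □

### 4.2 SPECIAL CASE: SPARSE PCA

Let $Y=\Sigma_p^{1/2}Z$, where $Z\in\mathbb R^{p\times n}$ has i.i.d. $\mathcal N(0,1)$ entries, and let $\hat{\mathbf C}=YY^\intercal/n$.

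**Theorem 2** (Exact Separation). *Let $\Phi$ be an $L$-transform and let $\varepsilon>0$.*

*(i) Suppose that $\Sigma_p$ is block diagonal and consists, for each $t\in[r]$, of $m_t$ copies of a block of size at most $k$, where $\kappa_0\le m_t/n\le1/\kappa_0$. There is $C=C(\varepsilon,r,k,\kappa_0)$ such that, with probability at least $1-Ce^{-n/C}$, every $j$ with $\Delta_j(\Phi(\hat{\mathbf C}))>\varepsilon L\|\Sigma_p\|_{op}$ equals $\sum_ta_tm_t+bn$, for integers $|a_t|,|b|\le C$. For $\Sigma_p=I_p$ this reads $j=ap+bn$.*

*(ii) Suppose that $\Sigma_p=I_p$ and $n\ge p$. There is $C=C(\varepsilon)$ such that, with probability at least $1-Ce^{-p/C}$,*
$$\max_j\Delta_j(\Phi(\hat{\mathbf C}))\le\varepsilon L\sqrt{p/n}.$$

Part (ii) needs no upper bound on $n/p$. It says that on white Gaussian noise with $n\ge p$, a gap rule with a fixed positive threshold makes no false discovery with high probability, whichever $L$-transform is used. A spike can move the possible indices only by a bounded amount.

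**Corollary 1** (Spiked Model). *Let $\Sigma_p=I_p+P$ with $P\succeq0$ and $\|P\|_F\le B$. Let $\kappa_0\le p/n\le1/\kappa_0$, and let $\Phi$ be an $L$-transform. There is $C=C(\varepsilon,B,\kappa_0)$ such that, with probability at least $1-Ce^{-n/C}$, every $j$ with $\Delta_j(\Phi(\hat{\mathbf C}))>\varepsilon L$ is within $C$ of some $ap+bn$ with integers $|a|,|b|\le C$. If $n\ge p$, it is within $C$ of $0$ or $p$.*

Both results are proved in Section A.6.

## 5 EXAMPLES

The linear theory exhibits only the label $n$, and $p-n$ after a change of sign. Combining entry-wise and spectral steps produces all the others.

**Theorem 3** (All Labels Occur). *Let $\Sigma_p=I_p$ and $p/n\to c$, with $c>1$ irrational. Let $a,b$ be integers with $0<a+b/c<1$. There are a constant $L$ and $L$-transforms $\Phi_p$ such that $\Delta_{ap+bn}(\Phi_p(\hat{\mathbf C}))\to1$ in probability. They are built from a fixed number of entry-wise kernels, spectral functions, sums and products.*

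*Proof.* See Section A.7. □

None of the conditions on $\Phi$ can be dropped from Theorem 2. The constant map $\mathbf 1\mathbf 1^\intercal/p$ commutes with permutations and has a gap at $j=1$. A constant diagonal matrix commutes with sign changes and can have a gap anywhere. The projection on the top $j$ eigenvectors has both symmetries but is not Lipschitz.

## 6 CONCLUSION

For Gaussian data, a Lipschitz bound and coordinate symmetry confine the gaps of a nonlinear random matrix to integer combinations of its dimensions. For white noise, this describes the possible gaps completely when $n\ge p$, and when $p/n$ has an irrational limit above one. We leave open an explicit bound on the labels in terms of the gap width, and the extension to general population covariances.

## REFERENCES

K. Ahn, D. Medarametla, and A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423, 2016.

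N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 1995.

J. Alt, L. Erdős, T. Krüger, and D. Schröder. Correlated random matrices: band rigidity and edge universality. *Ann. Probab.*, 2020.

G. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.

Z. Bai and J. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.*, 1998.

Z. Bai and J. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.*, 1999.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

J. Bellissard. Gap labelling theorems for Schrödinger operators. In *From Number Theory to Physics*, 1992.

P. Biane. Free hypercontractivity. *Comm. Math. Phys.*, 1997.

M. Bożejko. Ultracontractivity and strong Sobolev inequality for $q$-Ornstein–Uhlenbeck semigroup. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, 1999.

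L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2013.

Y. Deshpande and A. Montanari. Sparse PCA via covariance thresholding. *JMLR*, 2016.

Z. Fan and A. Montanari. The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields*, 2019.

M. Feldman, T. Misiakiewicz, and E. Romanov. Sparse PCA: phase transitions in the critical regime. arXiv:2412.21038, 2024.

A. Guionnet, V. Jones, and D. Shlyakhtenko. Random matrices, free probability, planar algebras and subfactors. In *Quanta of Maths*, 2010.

A. Guionnet and D. Shlyakhtenko. Free diffusions and matrix models with strictly convex interaction. *Geom. Funct. Anal.*, 2009.

U. Haagerup, H. Schultz, and S. Thorbjørnsen. A random matrix approach to the lack of projections in $C^*_{red}(\mathbb F_2)$. *Adv. Math.*, 2006.

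U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{red}(F_2))$ is not a group. *Ann. of Math.*, 2005.

M. Hartglass and D. Penneys. $C^*$-algebras from planar algebras I. *Trans. Amer. Math. Soc.*, 2017.

D. Jekel, E. Nikitopoulos, and F. Parraud. Asymptotic expansion for transport maps between laws of multimatrix models. arXiv:2604.03213, 2026.

R. Krauthgamer, B. Nadler, and D. Vilenchik. Do semidefinite relaxations solve sparse PCA up to the information limit? *Ann. Statist.*, 2015.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge, 2006.

M. Pimsner and D. Voiculescu. K-groups of reduced crossed products by free groups. *J. Operator Theory*, 1982.

A. Potechin and J. Xu. Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064, 2026.

M. E. A. Seddik, M. Tamaazousti, and R. Couillet. A kernel random matrix-based approach for sparse PCA. *ICLR*, 2019.

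L. Xue, S. Ma, and H. Zou. Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *JASA*, 2012.

# A PROOFS

In Sections A.1 to A.3 we fix a sequence of dimensions with $N\to\infty$ and $\min_tn_t\ge\kappa_0N$, and a free ultrafilter on its index set. Limits are taken along the ultrafilter, so every bounded numerical sequence converges. We put $\kappa_t=\lim n_t/N$, and "whp" means with probability tending to one. Maps are $N\times N$ unless stated otherwise, and
$$\langle F,G\rangle=N^{-1}\mathbb E\operatorname{tr}F^*G,\qquad\|F\|_2^2=\langle F,F\rangle,\qquad\|F\|_4^2=\|F^*F\|_2.$$

## A.1 HERMITE EXPANSION

Index the Gaussian variables by triples $x=(i,u,v)$, seen as directed edges of color $i$, so that $X_x=X^i_{uv}$. Let $h_q$ be the orthonormal Hermite polynomials. For a multi-index $\nu$, put $h_\nu=\prod_xh_{\nu_x}(X_x)$.

A *shape* $\alpha$ is a finite graph with typed vertices and directed colored edges. Loops are allowed, and each edge carries a positive multiplicity. There are two marked vertices, $\mathrm{in}$ and $\mathrm{out}$, which may coincide. We require that:

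- every unmarked vertex meets an edge;
- counting multiplicities, and loops twice, the vertices of odd degree are $\mathrm{in}$ and $\mathrm{out}$ if these differ, and there are none otherwise.

Connectivity ignores directions. By parity, $\mathrm{in}$ and $\mathrm{out}$ lie in the same component. Shapes are taken up to isomorphism. Let $v(\alpha)$ be the number of vertices and $\deg\alpha$ the total multiplicity. There are finitely many shapes of each degree. The shape $\alpha^*$ has its marks exchanged. The concatenation $\alpha\beta$ glues $\mathrm{out}(\alpha)$ to $\mathrm{in}(\beta)$ when their types agree.

Summing over type-preserving injections $\phi$ of the vertices into $V$, define
$$U_\alpha=\sum_\phi h_{\phi(\alpha)}E_{\phi(\mathrm{in}),\phi(\mathrm{out})},\qquad M_\alpha=U_\alpha/\|U_\alpha\|_2,$$
where the $E_{u,v}$ are matrix units. Then $M_\alpha^*=M_{\alpha^*}$. With automorphisms required to fix the marks,
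$$\|U_\alpha\|_2^2\sim|\mathrm{Aut}\,\alpha|\,N^{v(\alpha)-1}\prod_{u\in\alpha}\kappa_{\mathrm{type}(u)}.\tag{3}$$
The $M_\alpha$ for shapes that fit in $V$ form an orthonormal basis of the square-integrable equivariant maps. Indeed, sign changes force the parity condition on nonzero Hermite coefficients, and permutations make these coefficients constant on each shape.

A *link* is a loopless connected shape with $\mathrm{in}\ne\mathrm{out}$ and no cut vertex. It has type $(t,t')$ if $\mathrm{in}$ and $\mathrm{out}$ have types $t$ and $t'$. A *chain* of length $j$ is a concatenation of $j$ links. The chains of length zero are the single vertices $\emptyset_t$. The links of a chain are its 2-connected blocks, so they are uniquely determined, and $|\mathrm{Aut}|$ is multiplicative on chains.

**Lemma 1** (Products). *(a) For all shapes $\alpha,\beta$, we have $\|M_\alpha M_\beta\|_2=O(1)$.*

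*(b) If $\alpha$ is a link of type $(t,t')$ and $w$ is a chain starting at type $t'$, then, with an error measured in $\|\cdot\|_2$,*
$$M_\alpha M_w=\kappa_{t'}^{-1/2}M_{\alpha w}+\kappa_t^{-1/2}\mathbf 1_{\{w=\alpha^*w'\}}M_{w'}+o(1).\tag{4}$$

*Proof.* The coefficient of $M_{\gamma^*}$ in $M_\alpha M_\beta$ is $N^{-1}\mathbb E\operatorname{tr}M_\alpha M_\beta M_\gamma$. It vanishes unless $\deg\gamma\le\deg\alpha+\deg\beta$. Expand it over triples of injections glued cyclically at their marks, with vertex images $A_1,A_2,A_3$.

In a nonzero term, each edge belongs to at least two images, and hence so does each vertex. Let $q=|A_1\cap A_2\cap A_3|$. The union then has $(v(\alpha)+v(\beta)+v(\gamma)-q)/2$ vertices. By (3), the terms with a given $q$ contribute $O(N^{(1-q)/2})$.

Follow a path in the first image from $\mathrm{in}$, which lies in $A_3$, to $\mathrm{out}$, which lies in $A_2$. Each of its edges has both ends in $A_2$ or both in $A_3$. Its first vertex in $A_2$ therefore also lies in $A_3$. So $q\ge1$, which proves (a).

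For (b), take $\beta=w$. Only $q=1$ matters; call the common vertex $v_0$. Since $\alpha$ has no cut vertex, either $A_1\cap A_2=\{v_0\}$ or $A_1\cap A_3=\{v_0\}$.

In the first case, the first two images form a copy of $\alpha w$. Orthogonality forces $\gamma^*=\alpha w$, and the contribution is $\|U_{\alpha w}\|_2/(\|U_\alpha\|_2\|U_w\|_2)\to\kappa_{t'}^{-1/2}$.

In the second case, the third and first images form a copy of $\gamma\alpha$. This forces $w=\alpha^*\gamma^*$, and the contribution is $\|U_w\|_2/(\|U_\alpha\|_2\|U_\gamma\|_2)\to\kappa_t^{-1/2}$. □

By (a), equivariant polynomials $P,P'$ of degree at most $D$ satisfy
$$\|PP'\|_2\le C_D\|P\|_2\|P'\|_2.\tag{5}$$
We also use the Hermite identity $\sum_\alpha\deg\alpha\,|\langle M_\alpha,F\rangle|^2=\sum_x\|\partial_xF\|_2^2$. For the truncation $F^{\le D}$ at degree $D$, it gives
$$\|F-F^{\le D}\|_2^2\le D^{-1}\sum_x\|\partial_xF\|_2^2.\tag{6}$$

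**Lemma 2** (Only Chains Survive). *If $F$ is $L$-admissible, then $\|F-F^{\le D}\|_2^2\le2L^2/D$. Moreover, $\langle M_\alpha,F\rangle=O(LN^{-1/2})$ for each shape $\alpha$ that is not a chain.*

*Proof.* The real and imaginary parts of the Jacobian of $F$ have rank at most $N^2$ and norm at most $LN^{-1/2}$. So (6) gives the first claim.

Let $\alpha_0$ be the union of the simple paths from $\mathrm{in}$ to $\mathrm{out}$. It is a string of 2-connected blocks. If $\alpha=\alpha_0$, parity shows, one block after another, that each block is a link. Otherwise $\alpha$ has a loop, or a part attached to at most one vertex of $\alpha_0$. In either case we can write $\alpha$ as an edge-disjoint union $\beta\cup\alpha'$ with exactly one common vertex $v_0$, where $\beta$ has an edge $x_0$ and $\alpha'$ contains the marks. (For a detached part, add $\mathrm{in}$ to $\beta$ as an isolated vertex.)

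Let $\mu$ be the multiplicity of $x_0$. Gaussian integration by parts gives
$$\langle U_\alpha,F\rangle=\frac1{N\sqrt\mu}\,\mathbb E\sum_{x,u,v}K_{x,(u,v)}\,\partial_xF_{uv},\qquad K_{x,(u,v)}=\sum_\phi h_{\phi(\alpha)-1_x}.$$
The last sum is over the injections that send $x_0,\mathrm{in},\mathrm{out}$ to $x,u,v$.

Paint each element of $V$ red or blue, independently and uniformly. Let $K'$ keep only the injections that send the vertices of $\alpha'$ to blue elements and all others to red ones. Then $K$ is $2^{v(\alpha)}$ times the average of $K'$ over paintings.

Given $\phi(v_0)$, the sum defining $K'$ factors into a function of $x$ and a function of $(u,v)$. Hence $K'$ has rank at most $N$. By orthogonality, $\mathbb E\|K'\|_F^2=O(N^{v(\alpha)})$. The expected nuclear norm of $K$ is therefore $O(N^{(v(\alpha)+1)/2})$. Pairing it with the operator norm of the Jacobian gives $\langle U_\alpha,F\rangle=O(LN^{v(\alpha)/2-1})$. Now divide by $\|U_\alpha\|_2$. □

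## A.2 FROM THE NORMALIZED FROBENIUS NORM TO THE OPERATOR NORM

**Lemma 3.** *If $F$ is $L$-admissible for a fixed $L$ and $\|F\|_2\to0$, then $\|F\|_{op}\to0$ in probability.*

*Proof.* Taking Hermitian parts and then absolute values, we may assume that $F\succeq0$. Fix $\eta>0$. Define $z>\lambda_1(F)$ and $R$ by
$$N^{-1}\operatorname{tr}(z-F)^{-4}=\eta^{-4},\qquad R=(z-F)^{-2}.$$
Then $z\ge\eta$ and $\|R\|_2^2=\eta^{-4}$. As a function of the matrix $F$, the number $z$ is smooth and monotone, and it commutes with scalar shifts. It is thus 1-Lipschitz in operator norm, and $\sum_x(\partial_xz)^2\le L^2/N$.

Put $y_i=(z-\lambda_i(F))^{-1}$. Then $\sum y_i^4=N\eta^{-4}$, $\sum y_i^2\le N\eta^{-2}$ and $\sum y_i^6\le N^{3/2}\eta^{-6}$. We have
$$\partial_xR=\mathcal D(\partial_xF)-2(z-F)^{-3}\partial_xz,$$
where $\mathcal D$ multiplies the $(i,j)$ entry in an eigenbasis of $F$ by $y_iy_j(y_i+y_j)$. Combine the Hilbert–Schmidt norm of $\mathcal D$ with the operator norm of the Jacobian of $F$:
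$$\sum_x\|\partial_xR\|_F^2\le\frac{2L^2}N\Big(\sum_{i,j}y_i^2y_j^2(y_i+y_j)^2+4\sum_iy_i^6\Big)\le16L^2N\eta^{-6}.$$

Let $\Pi$ be the spectral projection of $F$ on $(\delta,\infty)$, where $0<\delta<\eta$. Then $\|\Pi\|_2\le\|F\|_2/\delta\to0$. The map $R$ is equivariant, so (5) gives
$$\|R^{\le D}\Pi\|_2^2=\langle(R^{\le D})^2,\Pi\rangle\le C_D\eta^{-4}\|\Pi\|_2\to0.$$
By (6), $\lim\|R\Pi\|_2\le4L\eta^{-3}D^{-1/2}$ for every $D$, so this limit is zero. Consequently
$$\eta^{-4}=\lim\|R(I-\Pi)\|_2^2\le\lim\mathbb E(z-\delta)^{-4}.$$
Let $\delta\to0$. Since $z\ge\eta$, we obtain $z\to\eta$ in probability. Finally, $\|F\|_{op}<z$ and $\eta$ is arbitrary. □

Consider all sequences of measurable maps with uniformly bounded operator norm. Let $\mathcal B$ be their quotient by the sequences with $\|F\|_2\to0$. It is a $C^*$-algebra with the faithful trace $\tau=\lim N^{-1}\mathbb E\operatorname{tr}$. In particular, the moments of a self-adjoint element determine its spectrum.

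Call a sequence *tame* if it is uniformly bounded in operator norm and $L$-admissible for a fixed $L$. The classes of tame sequences form a $*$-subalgebra $\mathcal L\subset\mathcal B$.

**Lemma 4** (Deformation). *(a) Let $F$ be a Hermitian $k\times k$ array of tame sequences, with class $f\in M_k(\mathcal B)$. For each $\eta>0$, whp all eigenvalues of $F$ are within $\eta$ of $\operatorname{sp}f$.*

*(b) Let $(F_\theta)$ be a path of such arrays on a compact interval. Suppose that $\|F_\theta-F_{\theta'}\|_{op}\le C|\theta-\theta'|$ and $\inf_\theta\operatorname{dist}(\frac12,\operatorname{sp}f_\theta)>0$. Then whp the two endpoints have the same number of eigenvalues above $\frac12$.*

*Proof.* The blocks of $\operatorname{dist}(F,\operatorname{sp}f)$, defined spectrally, are tame and have class zero. Lemma 3 gives (a). Applying (a) on a fine finite grid shows that whp $\frac12$ is not an eigenvalue anywhere on the path, which gives (b). □

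## A.3 THE LIMIT ALGEBRA

Let $\mathcal F$ be the Hilbert space with an orthonormal basis $(\delta_w)$ indexed by chains. For a chain $u$, put $\ell_u\delta_w=\delta_{uw}$, or zero if the types do not match. Put $1_t=\ell_{\emptyset_t}$ and
$$\Omega=\sum_t\sqrt{\kappa_t}\,\delta_{\emptyset_t},\qquad s_w=\sum_{w=uv}\kappa_{t(u,v)}^{-1/2}\,\ell_u\ell_{v^*}^*,$$
where $t(u,v)$ is the type of the junction, and $u$ or $v$ may have length zero.

Then $s_w\Omega=\delta_w$ and $s_w^*=s_{w^*}$. Multiplying out shows that the $s_w$ satisfy (4) with no error. Their span $\mathcal P$ is therefore the $*$-algebra generated by the $1_t$ and the $s_\alpha$ for links $\alpha$. Let $\mathcal A$ be its norm closure.

For each $j$ we have $\sum_u\ell_u\ell_u^*\preceq I$, the sum being over chains of length $j$. Hence, when the lengths of $u$ and $v$ are fixed, $\|\sum c_{uv}\ell_u\ell_{v^*}^*\|\le(\sum|c_{uv}|^2)^{1/2}$. Summing over the two lengths yields
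$$\|a\|\le\kappa_0^{-1/2}(q+1)^2\|a\Omega\|\quad\text{if }a\in\mathcal P\text{ involves only chains of length at most }q.\tag{7}$$

**Embedding in $\mathcal B$.** Extend $\iota(s_w)=M_w$ linearly. By (4), (5) and induction on length,
$$\|\iota(ab)-\iota(a)\iota(b)\|_2\to0,\qquad N^{-1}\mathbb E\operatorname{tr}\iota(a)\to\langle\Omega,a\Omega\rangle.$$
The cyclic vector $\Omega$ thus defines a trace on $\mathcal A$, which is then faithful.

For $a=a^*$, all moments of $\iota(a)$ converge to those of $a$. So clipping $\iota(a)$ at $\|a\|+1$ changes it by $o(1)$ in $\|\cdot\|_4$. By Hölder's inequality, this defines a trace-preserving $*$-homomorphism $\mathcal P\to\mathcal B$. It is isometric because both traces are faithful.

We may therefore regard $\mathcal A$ as a subalgebra of $\mathcal B$ and, identifying $a$ with $a\Omega$, regard $\mathcal F$ as a subspace of $L^2(\mathcal B,\tau)$. By Lemma 2, $\mathcal L\subset\mathcal F$: a tame sequence $F$ has class $\sum_w\lim\langle M_w,F\rangle\,\delta_w$.

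**Smoothing.** For $0<\rho<1$, let $T_\rho\delta_w=\rho^{\deg w}\delta_w$. Since length is at most degree, (7) shows that
$$T_\rho\mathcal F\subset\mathcal A,\qquad\|T_\rho\xi\|\le C_\rho\|\xi\|_2,\tag{8}$$
and that the expansion of $T_\rho\xi$ by degree converges in norm.

Let $F$ be tame and $L$-admissible, with class $f$, and let $X'$ be an independent copy of $X$. Then $\mathbb E_{X'}F(\rho X+\sqrt{1-\rho^2}X')$ is tame, and it has class $T_\rho f$ by Mehler's formula. We claim that
$$\|f-T_\rho f\|\le CL\sqrt{1-\rho}.\tag{9}$$
Write a $\rho$-correlated Gaussian pair as $\sqrt{(1+\rho)/2}\,G\pm\sqrt{(1-\rho)/2}\,G'$, with $G,G'$ independent. Given $G$, the difference of the two values of $F$ is odd in $G'$. Its bilinear forms on unit vectors are $L\sqrt{2(1-\rho)/N}$-Lipschitz in $G'$. Proposition 1 and nets of size $e^{O(N)}$ bound its expected operator norm by $CL\sqrt{1-\rho}$. Jensen's inequality and concentration of the operator norm then give (9).

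**Standard families.** Let $\mathcal F^{(1)}$ be the closed span of the links. By (7), it lies in $\mathcal A$. Write $\otimes$ for the bilinear extension of concatenation. Let $e,e_1,\dots,e_j\in\mathcal F^{(1)}$ have composable types, with $e$ of type $(t,t')$. The product rule becomes
$$e\,(e_1\otimes\dots\otimes e_j)=\kappa_{t'}^{-1/2}\,e\otimes e_1\otimes\dots\otimes e_j+\kappa_t^{-1/2}\langle e^*,e_1\rangle\,e_2\otimes\dots\otimes e_j,\tag{10}$$
where an empty tensor is read as $\delta_{\emptyset_t}$.

A finite orthonormal family $(e_i)$ in $\mathcal F^{(1)}$ is *standard* if each $e_i$ has a type $(t_i,t_i')$ with $t_i\le t_i'$, and $e_i=e_i^*$ whenever $t_i=t_i'$. By (10), the joint $*$-moments of a standard family and the $1_t$ depend only on $\kappa$ and the list of types.

The *Gaussian model* $W=(W_i)$ for such a list consists of independent matrices. The matrix $W_i$ is supported on $V_{t_i}\times V_{t_i'}$ and has independent centered Gaussian entries of variance $1/(N\kappa_{t_i}\kappa_{t_i'})$. When $t_i=t_i'$, it is instead a GOE matrix with this off-diagonal variance.

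We realize the $W_i$ with new colors and clip them at a large constant, which alters them with exponentially small probability. They are then tame. Their classes are combinations of one-edge links and form a standard family.

**Lemma 5** (Lipschitz Generators). *Let $\mathcal C$ be the norm closure of $\mathcal L$. Any finitely many elements of $\mathcal C$ can be approximated arbitrarily well in norm by $*$-polynomials in the $1_t$ and a standard family **contained in $\mathcal C$**.*

*Proof.* **Step 1: homogeneous parts.** Let $\mathcal N$ be the closure of $\mathcal L$ in $\mathcal F$. It is invariant under the self-adjoint operator $T_{1/2}$, so it is the orthogonal sum of its finite-dimensional parts $\mathcal N_q$ of degree $q$.

If $f_i\in\mathcal L$ tends to $\xi\in\mathcal N_q$ in $\mathcal F$, then $2^qT_{1/2}f_i\to\xi$ in norm by (8). Hence $\mathcal N_q\subset\mathcal C$. By (8) and (9), the $\mathcal N_q$ span a norm-dense subspace of $\mathcal C$.

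**Step 2: deleting a link.** Let $\alpha$ be a link of type $(t,t')$, and let $F$ be tame with class $f$. Put $\rho=2^{-1/2}$ and
$$H(X)=\mathbb E_{X'}\big[M_\alpha(X')^*F(\rho X+\rho X')\big].$$
The matrix $\mathbb EM_\alpha^*M_\alpha$ commutes with $\mathcal G$ and has trace $N$, so its norm is at most $1/\kappa_0$. By Cauchy–Schwarz, $\|\mathbb E[M_\alpha^*y]\|^2\le\kappa_0^{-1}\mathbb E\|y\|^2$ for every random vector $y$. This bounds $\|H\|_{op}$. Applied column by column, it also bounds the Lipschitz constant of $H$. As $H$ is equivariant, it is tame.

To find its class, write
$$\langle M_w,H\rangle=\langle M_\alpha(X')M_w(X),F(\rho X+\rho X')\rangle.$$
Apply (4) with $2d$ colors. There is no cancellation term, because the colors of $X'$ and $X$ differ. The product is thus $\kappa_{t'}^{-1/2}M_{\alpha'w}+o(1)$, where $\alpha'$ is $\alpha$ in the colors of $X'$. The conditional expectation of $M_{\alpha'w}$ given $\rho X+\rho X'$ is $\rho^{\deg\alpha w}M_{\alpha w}(\rho X+\rho X')$.

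So $H$ has class $\kappa_{t'}^{-1/2}\rho^{\deg\alpha}T_\rho\ell_\alpha^*f$. By continuity, $T_\rho\ell_\alpha^*\mathcal N\subset\mathcal N$, and therefore
$$\ell_\alpha^*\mathcal N_q\subset\mathcal N_{q-\deg\alpha}.$$
Taking adjoints gives the same statement for deletion of a last link.

**Step 3: generation.** Let $\mathcal E$ be the span of the spaces $\mathcal N_q\cap\mathcal F^{(1)}$. It lies in $\mathcal C$. It is stable under adjoints and under multiplication by the $1_t$ on either side. By (10), the algebra $\mathcal T\subset\mathcal C$ generated by $\mathcal E$ and the $1_t$ is the span of the $\delta_{\emptyset_t}$ and all $\mathcal E^{\otimes j}$.

We show by induction that $\mathcal N_q\subset\mathcal T$, the case $q=0$ being clear. Let $\xi\in\mathcal N_q$ with $q\ge1$, and let $\xi_j$ be its part of length $j$. By Step 2 and the induction hypothesis, deleting any first or last link from $\xi$ gives an element of $\mathcal T$.

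Hence $\xi_j$ is fixed by the orthogonal projection onto $\mathcal E$ applied in any of the positions $2,\dots,j$, and likewise in any of the positions $1,\dots,j-1$. For $j\ge2$ these are all the positions, so $\xi_j\in\mathcal E^{\otimes j}\subset\mathcal N$. It follows that $\xi_1=\xi-\sum_{j\ge2}\xi_j$ lies in $\mathcal N_q\cap\mathcal F^{(1)}\subset\mathcal E$. Thus $\xi\in\mathcal T$.

By Step 1, $\mathcal T$ is dense in $\mathcal C$. Every finite subset of $\mathcal E$ lies in the span of a standard family in $\mathcal E$ and its adjoints, which completes the proof. □

## A.4 COUNTING EIGENVALUES IN THE GAUSSIAN MODEL

Fix $\kappa=(\kappa_t)$ and a standard family $e$. Let $Q$ be a self-adjoint $*$-polynomial with $k\times k$ matrix coefficients, which may also involve the $1_t$, such that $\frac12\notin\operatorname{sp}Q(e)$.

For any $\mathbf n=(n_t)$, let $W^{\mathbf n}$ be the Gaussian model in these dimensions, with $\kappa$ kept fixed. Let $R(\mathbf n)$ be a most likely value of the number of eigenvalues of $Q(W^{\mathbf n})$ above $\frac12$. Put
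$$\mathcal K_\delta=\{\mathbf n:\ N\ge1/\delta,\ \max_t|n_t/N-\kappa_t|\le\delta\}.$$

**Lemma 6** (Linearity). *There are integers $a_t$ and $\delta_0>0$ such that $R(\mathbf n)=\sum_ta_tn_t$ on $\mathcal K_{\delta_0}$.*

*Proof.* Consider any sequence with $N\to\infty$ and $\mathbf n/N\to\kappa$. By Lemma 4(a), whp a fixed neighborhood of $\frac12$ contains no eigenvalue of $Q(W^{\mathbf n})$. By Propositions 1 and 2, whp all ordered eigenvalues are within $o(1)$ of their means. The count therefore equals $R(\mathbf n)$ whp.

We claim that for some $\delta>0$,
$$R(\mathbf n'+\mathbf n'')=R(\mathbf n')+R(\mathbf n'')\quad\text{if }\mathbf n',\mathbf n''\in\mathcal K_\delta\text{ and }\tfrac13\le N'/N''\le3.\tag{11}$$
Otherwise, take a sequence of counterexamples with $\delta\to0$. On the union of the two index sets, use three independent models to form
$$W(\theta)=\cos\theta\,(W^{\mathbf n'}\oplus W^{\mathbf n''})+\sin\theta\,W^{\mathbf n'+\mathbf n''},\qquad0\le\theta\le\pi/2.$$
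These matrices are tame for the partition into $2r$ types.

Before clipping, $W_i(\theta)$ has independent Gaussian entries, up to symmetry, with variances $O(1/N')$. For every $\theta$, these variances sum to $1/\kappa_{t_i}+o(1)$ along each row of its support, and to $1/\kappa_{t_i'}+o(1)$ along each column.

In Wigner's expansion of a mixed moment, only walks that traverse each edge of a tree twice survive in the limit. Summing out the leaves one at a time shows that their contribution depends only on these row and column sums. So the class of $Q(W(\theta))$ has the moments of $Q(e)$, and hence its spectrum, for all $\theta$. Lemma 4(b) gives the equality in (11) along the ultrafilter, a contradiction.

Let $\mathbf u_t$ be the $t$-th unit vector. For large $\mathbf n\in\mathcal K_{\delta/2}$, define the integer $a_t(\mathbf n)=R(\mathbf n+\mathbf u_t)-R(\mathbf n)$. Take two such vectors whose total sizes are within a factor of two. Evaluating $R(\mathbf n+\mathbf n'+\mathbf u_t)$ by (11) in two ways gives $a_t(\mathbf n)=a_t(\mathbf n')$. By repeated doubling, $a_t$ is constant over all large $\mathbf n\in\mathcal K_{\delta/2}$.

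Now take a large $\mathbf n\in\mathcal K_{\delta/4}$. Go from $\mathbf n$ to $2\mathbf n$ using $n_t$ unit steps in each direction $t$, staying at bounded distance from the segment. The path remains in $\mathcal K_{\delta/2}$, so
$$R(\mathbf n)=R(2\mathbf n)-R(\mathbf n)=\sum_ta_tn_t.\qquad\square$$

## A.5 PROOF OF THEOREM 1

Rescale so that $L=1$. Each $\Delta_j(F)$ is $\sqrt{2/N}$-Lipschitz, so it exceeds its mean by $\varepsilon/2$ with probability at most $e^{-\varepsilon^2N/16}$. By a union bound, it suffices to find $A$ such that $N\ge A$ and $\mathbb E\Delta_j(F)>\varepsilon/2$ imply (2).

Suppose that no such $A$ exists. For $A=1,2,\dots$, choose a counterexample $(\mathbf n,F,j)$, and fix a free ultrafilter. Let $y$ be the midpoint of $\mathbb E\lambda_j(F)$ and $\mathbb E\lambda_{j+1}(F)$. Let $g$ be $0$ below $y-\varepsilon/8$, be $1$ above $y+\varepsilon/8$, and be linear in between.

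Then $\Pi=g(F)$ has tame blocks. By concentration, it is whp a projection of rank $j$. Its class $\pi\in M_k(\mathcal C)$ is therefore a projection.

By Lemma 5, there are a standard family $e\subset\mathcal C$ and a self-adjoint polynomial $Q$ with $\|\pi-Q(e)\|<\frac1{10}$. Let $W$ be the corresponding Gaussian model, independent of $X$, with classes $\omega=(\omega_i)$. For every $\theta$, the family $\cos\theta\,e+\sin\theta\,\omega$ is standard with the same types. So $Q(\cos\theta\,e+\sin\theta\,\omega)$ has the spectrum of $Q(e)$, which lies within $\frac1{10}$ of $\{0,1\}$.

Since $e\subset\mathcal C$, we can choose tame sequences $S=(S_i)$ whose classes $\sigma$ satisfy
$$\|Q(\cos\theta\,\sigma+\sin\theta\,\omega)-Q(\cos\theta\,e+\sin\theta\,\omega)\|<\tfrac1{10}\quad\text{for all }\theta.$$
Join $\Pi$ to $Q(S)$ by a segment. Then join $Q(S)$ to $Q(W)$ by the path $Q(\cos\theta\,S+\sin\theta\,W)$. All matrices along the way have tame blocks, and their classes have spectrum within $\frac15$ of $\{0,1\}$.

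By Lemma 4(b), whp $Q(W)$ has exactly $j$ eigenvalues above $\frac12$. By Lemma 6, $j=R(\mathbf n)=\sum_ta_tn_t$ for infinitely many of the counterexamples, with fixed integers $a_t$. This is a contradiction once $A\ge\max_t|a_t|$. □

## A.6 PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2(i).* Let $V_t$ index the $m_t$ copies of block $t$, and let $V_{r+1}$ index the samples. A feature is a pair $(i,u)$, namely coordinate $i$ of copy $u$. Take $d=k$ and $Z_{(i,u),v}=X^i_{uv}$.

Let $\bar Z$ be $Z$ clipped at $2(\sqrt n+\sqrt p)$. It equals $Z$ with probability at least $1-e^{-n/2}$. Extend $\Phi(\Sigma_p^{1/2}\bar Z\bar Z^\intercal\Sigma_p^{1/2}/n)$ to the index set $[k]\times V$ by putting a constant on the unused diagonal entries. As $\bar Z$ ranges over a compact set, the constant can be chosen below all the eigenvalues.

The signed permutations that $\mathcal G$ induces on the features commute with $\Sigma_p$. The extended map is therefore $C'L\|\Sigma_p\|_{op}$-admissible, with $C'=C'(r,k,\kappa_0)$. Apply Theorem 1, and enlarge $C$ to cover small $n$. □

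*Proof of Theorem 2(ii).* For $n\ge p$, the matrix $ZZ^\intercal$ has density proportional to $(\det M)^{(n-p-1)/2}e^{-\operatorname{tr}M/2}$. The map $H\mapsto H^2$ has Jacobian $\prod_{i\le j}(\lambda_i(H)+\lambda_j(H))$. So on the positive definite cone, $H=(ZZ^\intercal)^{1/2}$ has density proportional to
$$(\det H)^{n-p}\prod_{i<j}(\lambda_i(H)+\lambda_j(H))\;e^{-\|H\|_F^2/2}.$$
The product is the determinant of $K\mapsto HK+KH$ on antisymmetric matrices. This operator is positive definite and linear in $H$. The first two factors are therefore log-concave.

By Proposition 3, $H$ has the law of $T((X+X^\intercal)/2)$, where $X$ is a $p\times p$ standard Gaussian matrix and $T$ is 1-Lipschitz. By uniqueness, $T$ commutes with orthogonal conjugation.

Let $\bar H$ be this matrix clipped at $4\sqrt n$, which alters it with probability at most $e^{-n/2}$. Then $\Phi(\bar H^2/n)$ is $8L\sqrt{p/n}$-admissible, with $r=k=1$ and $N=p$. No multiple of $p$ lies in $[1,p-1]$, so Theorem 1 gives the claim. □

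*Proof of Corollary 1.* Let $\hat{\mathbf C}_0=ZZ^\intercal/n$. Since $\|\Sigma_p^{1/2}-I_p\|_F\le B/2$, we have $\|\hat{\mathbf C}-\hat{\mathbf C}_0\|_F\le C'(B,\kappa_0)$ outside an event of probability $e^{-n/2}$. By Proposition 2, the ordered eigenvalues of $\Phi(\hat{\mathbf C})$ and $\Phi(\hat{\mathbf C}_0)$ differ by more than $\varepsilon L/4$ for at most $K=\lceil16C'^2/\varepsilon^2\rceil$ indices.

Suppose that $\Delta_j(\Phi(\hat{\mathbf C}))>\varepsilon L$ and $K<j<p-K$. Each of the ranges $[j-K,j]$ and $[j+1,j+K+1]$ contains a non-exceptional index. Hence $\Phi(\hat{\mathbf C}_0)$ has a gap larger than $\varepsilon L/(4K+2)$ at an index within $K$ of $j$. Apply Theorem 2. □

## A.7 PROOF OF THEOREM 3

Take $|V_1|=p$ and $|V_2|=n$, and replace $Z$ by $\bar Z$ wherever tameness is needed. Choose odd Lipschitz functions $f_1,f_2,\dots$ that are orthonormal for $\mathcal N(0,1)$ and orthogonal to $h_1$. Let $K_i$ have zero diagonal and off-diagonal entries $p^{-1/2}f_i(\sqrt n\,\hat{\mathbf C}_{uv})$.

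For $u\ne v$, put $y_\mu=Z_{u\mu}Z_{v\mu}$. We use the approximation
$$h_q\Big(n^{-1/2}\sum_\mu y_\mu\Big)-(q!\,n^q)^{-1/2}\sum_{\mu_1,\dots,\mu_q\ \text{distinct}}y_{\mu_1}\cdots y_{\mu_q}\longrightarrow0$$
in probability (Fan & Montanari, 2019, Section 4). It also holds in $L^2$, since the fourth moments are bounded. For odd $q\ge3$, the last sum is an entry of $U_\alpha$, where $\alpha$ is the complete bipartite graph on $2+q$ vertices. This shape is a link.

Expand $f_i$ in Hermite polynomials, and control the remainder by the central limit theorem. It follows that $Z,K_1,\dots,K_m$, suitably scaled, are within $o(1)$ in $\|\cdot\|_2$ of representatives of a standard family. This family has the same moments as its Gaussian model, in which the $K_i$ are independent GOE matrices. In particular, clipping $K_i$ at $3$ makes it tame without changing its limit.

Work in $1_1\mathcal B1_1$ with its normalized trace. By asymptotic freeness of Wigner matrices (Anderson et al., 2010, Section 5.4), the classes of the $K_i$ are standard semicircular variables, free from each other and from $\hat{\mathbf C}$.

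Put $\vartheta=1/c$. The Marčenko–Pastur law has an isolated atom at zero, so a bounded Lipschitz spectral function of $\hat{\mathbf C}$ has as its class a projection of trace $\vartheta$.

Suppose that $P$ and $P'$ are built from $\hat{\mathbf C},K_1,\dots,K_m$, and that their classes are projections whose traces sum to $\lambda\in(0,1)$. All free cumulants of the class of
$$K_{m+1}PK_{m+1}+K_{m+2}P'K_{m+2}$$
equal $\lambda$, so it is free Poisson (Nica & Speicher, 2006, Lecture 12). Its spectrum is $\{0\}\cup[(1-\sqrt\lambda)^2,(1+\sqrt\lambda)^2]$, with mass $\lambda$ on the interval. A bounded Lipschitz spectral function turns it into a projection of trace $\lambda$.

We can thus add two traces whose sum is below one, and we can take complements. When $\lambda+\vartheta>1$, the identity $\lambda+\vartheta-1=1-((1-\lambda)+(1-\vartheta))$ shows that we can still add $\vartheta$ modulo one. Since $\vartheta$ is irrational, a sum equal to one never arises. Finitely many steps therefore give a projection whose trace is the fractional part of $b\vartheta$, which is $a+b\vartheta$.

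Call the resulting map $\Phi_p$. All its factors are bounded and Lipschitz, so it is an $L$-transform for a fixed $L$. By Lemma 4(a), its eigenvalues are within $o(1)$ of $\{0,1\}$. By concentration of the trace, the number $j$ of those near $1$ satisfies $j/p\to a+b\vartheta$ in probability.

By Theorem 2(i), whp $j=a'p+b'n$ for bounded integers $a',b'$. Irrationality forces $(a',b')=(a,b)$. The construction does not depend on the ultrafilter, so the convergence holds in the ordinary sense. □
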